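# Hamiltonian Learning from Twirled Dynamics Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized benchmarking and Bell sampling access a Hamiltonian evolution through its Pauli twirl. Learning protocols read the absolute values of the coefficients from this channel and obtain the signs from a different experiment. We determine how much sign information survives the twirl. Our setting is a generic, connected Hamiltonian with a field on every qubit and interactions of arbitrary weight and geometry. Under a mild condition on time reversal, the twirled dynamics determines it up to exactly three operations: Pauli conjugation, a global sign, and transposition of certain combinatorially defined sets of terms. If the Hamiltonian is real, or has three field components on every qubit, only the global symmetries remain. For generic two-body Hamiltonians on chains and square lattices, all observable signs appear by fourth order in time and can be learned at polynomial cost.

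## 1 Introduction

The Pauli twirl of a quantum process is one of its most accessible descriptions. Its eigenvalues, the Pauli fidelities, can be estimated in the presence of state preparation and measurement (SPAM) errors [2, 3]. Yu, Sun, Han and Yuan [1] built a Hamiltonian learning protocol on this fact. Their first stage twirls $e^{-itH}$ and extracts the squared coefficients of $H$ from the order $t^2$. Their second stage finds the signs from untwirled data and requires small SPAM errors. Later ansatz-free algorithms also supplement Pauli error rates with a separate, sign-sensitive experiment [4–6].

The higher orders of the twirled channel contain interference between different terms. This suggests a phase retrieval problem: *which signs of $H$ does the twirled evolution already determine?* To our knowledge, only the absolute values have previously been recovered from these data.

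The closest results concern other data. Xu, Liu and Chen [7] classify the signs that are learnable under unknown SPAM errors, using trusted Clifford gates and off-diagonal entries of the Pauli transfer matrix. Gong et al. [8] use higher-order transition probabilities to learn generic nearest-neighbor $X/Z$ Hamiltonians on chains and rectangular lattices, up to a sign gauge. Pan et al. [9] study sign ambiguities of commuting over-rotations. We use only the diagonal of the transfer matrix, and our classification assumes neither locality nor commutativity.

**Contributions.** Theorem 1 identifies the exact group of sign changes that the twirled dynamics cannot see. Besides the expected global symmetries, it contains partial transpositions on sets that we call enclaves. Corollary 1 gives two large families in which these do not occur. Theorem 2 is a polynomial-time protocol for two-body Hamiltonians that uses Pauli fidelities only.

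The use of unique factorization comes from classical phase retrieval and the theory of homometric sets [10]. Enclave transpositions are analogous to the cut-transposes that preserve the principal minors of a matrix [11, 12]. Twins and modules of anticommutation graphs have been used to solve spin models [13, 14].

**Organization.** Section 2 gives the setting, Section 3 outlines the reconstruction, and Section 4 states the main results. Section 5 shows their limits through examples, and Section 6 concludes. Full proofs are in the appendices.

## 2 Background

### 2.1 Problem Setting

Label the Hermitian Pauli operators $P_a\propto X^{x_a}Z^{z_a}$ by $a=(x_a,z_a)\in\mathbb F_2^{2n}$. We call $x_a$ the *flip* of $a$. Set $\langle a,b\rangle=0$ if $P_a$ and $P_b$ commute, and $1$ otherwise. With $\kappa(a)=x_a\cdot z_a$, we have $P_a^T=(-1)^{\kappa(a)}P_a$.

Fix a set $S$ of nonidentity *terms*, and let
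$$H(h)=\sum_{a\in S}h_aP_a,\qquad u_\alpha(h,t)=2^{-n}\operatorname{Tr}\big(P_\alpha e^{-itH(h)}\big),$$
with $h\in\mathbb R^S$. The twirled evolution is the channel $\rho\mapsto\sum_\alpha p_\alpha P_\alpha\rho P_\alpha$ with error rates $p_\alpha=|u_\alpha|^2$. Its fidelities are $f_v=\sum_\alpha(-1)^{\langle v,\alpha\rangle}p_\alpha$. For $\alpha\ne0$,
$$p_\alpha=h_\alpha^2t^2+p_\alpha^{(4)}t^4+O(t^6),\qquad p_\alpha^{(4)}=\tfrac14(H^2)_\alpha^2-\tfrac13h_\alpha(H^3)_\alpha, \tag{1}$$
where the subscript $\alpha$ denotes a Pauli coefficient.

Let $D\subseteq S$ be the diagonal terms, and let $T=S\setminus D$. For $F\subseteq T$, write $x_F$ for the sum of its flips and $W_F$ for their span. Also write $\kappa(F)=\sum_{a\in F}\kappa(a)$ and $h^F=\prod_{a\in F}h_a$. We call $F$ *separating* if $W_F\cap W_{T\setminus F}=0$. The graph $\Gamma$ on $S$ joins anticommuting terms.

### 2.2 Unobservable Sign Changes

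A pattern $\sigma\in\{\pm1\}^S$ acts on $h$ entrywise. It is *invisible* if $p_\alpha(\sigma h,t)=p_\alpha(h,t)$ for all $\alpha,h,t$. It *preserves* $\alpha$ if $u_\alpha(\sigma h,t)=\pm u_\alpha(h,t)$ identically.

**Definition 1.** An *enclave* is a set $M\subseteq S$ that contains a diagonal term and satisfies:

- **E1.** Each term outside $M$ either commutes with all of $M$ or anticommutes with all of $M$.
- **E2.** $M\cap T$ is separating.

*Transposing* $M$ multiplies $h_a$ by $(-1)^{\kappa(a)}$ for each $a\in M$.

The set $S$ is an enclave whenever $D\neq\emptyset$. Let $\mathcal G_0$ be the group generated by Pauli conjugations and enclave transpositions. Let $\mathcal G$ be generated by $\mathcal G_0$ and the global sign $-1$.

**Proposition 1.** *Every element of $\mathcal G_0$ preserves every $\alpha$. Every element of $\mathcal G$ is invisible.*

The proof is in Appendix B. For the converse we make the following assumptions.

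**Assumption.**

- **A1** *(Fields).* $S$ contains $Z_1,\dots,Z_n$.
- **A2** *(Connectivity).* $\Gamma$ is connected and has more than one vertex.
- **A3** *(Time reversal).* At least one of the following holds:
  - (a) every $P_a$ with $a\in S$ is real;
  - (b) $\operatorname{Tr}H(h)^k\not\equiv0$ for some odd $k$;
  - (c) $-1\in\mathcal G_0$.

Condition (b) holds whenever $S$ contains an even-weight term together with its single-qubit factors, for instance one coupling $Z_iZ_j$. Indeed, the product of their coefficients then occurs in an odd moment. Thus A3 excludes only complex Hamiltonians whose spectrum is always symmetric about zero for a reason not captured by $\mathcal G_0$.

## 3 Reconstruction Overview

Equation (1) gives every $|h_a|$. The signs are recovered through two phase retrieval problems.

### 3.1 Stage 1. The direction of time

The modulus of an exponential sum is unchanged when any one of its factors is conjugated. We first show that this cannot happen to a proper factor of $u_\alpha$.

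**Proposition 2.** *Suppose A1 and A2 hold and $\sigma$ is invisible. For each $\alpha$, either $\sigma$ or $-\sigma$ preserves $\alpha$.*

The conjugated factor must be stable under the Galois group of the characteristic polynomials, and this would disconnect $\Gamma$. Next, the choice of sign can be made once for all $\alpha$.

**Proposition 3.** *Suppose A1–A3 hold and $\sigma$ is invisible. Then one of $\sigma$ and $-\sigma$ preserves every $\alpha$.*

Both statements are proved in Appendix C.

### 3.2 Stage 2. The transposed terms

A pattern that preserves every $\alpha$ also preserves transition probabilities between eigenvectors of *different* Hamiltonians on $S$. The leading part of such an overlap is a multilinear polynomial. Its factors decide which terms can be transposed independently.

**Proposition 4.** *Suppose A1 and A2 hold. If $\sigma$ preserves every $\alpha$, then $\sigma\in\mathcal G_0$.*

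The proof is in Appendix D.

### 3.3 Sign estimation at fourth order

Consider a Hamiltonian with fields $h_i^\mu$ on the vertices of a graph and couplings $h_{ij}^{\mu\nu}$ on its edges, where $\mu,\nu\in\{x,y,z\}$. Define
$$\eta_{ij}^{\mu\nu}=\operatorname{sgn}(h_{ij}^{\mu\nu}h_i^\mu h_j^\nu),\qquad \chi_i=\operatorname{sgn}(h_i^xh_i^yh_i^z),$$
$$\gamma_{ij}=2h_i^zh_j^z\big(h_{ij}^{xy}h_{ij}^{yx}-h_{ij}^{xx}h_{ij}^{yy}\big)+\tfrac23h_{ij}^{zz}\big(h_{ij}^{xx}h_i^yh_j^y+h_{ij}^{yy}h_i^xh_j^x-h_{ij}^{xy}h_i^yh_j^x-h_{ij}^{yx}h_i^xh_j^y\big).$$

**Algorithm 1.**

1. Estimate every $|h_a|$ from the order $t^2$.
2. Use $p_\alpha^{(4)}$ on three-site paths to find all $\eta_{ij}^{\mu\nu}$ up to a common sign. Form $\tilde H$ with these signs on the couplings and with positive fields.
3. On each edge, compare $p^{(4)}_{Z_iZ_j}$ with its value for $\tilde H$. Set $\chi_i\chi_j=1$ if they agree, and $-1$ otherwise.
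4. Fix $\chi_1=1$. Return $\tilde H$ with each letter $Y_i$ replaced by $\chi_iY_i$.

## 4 Main Theorem

**Theorem 1.** *Under A1–A3, the group of invisible patterns is exactly $\mathcal G$. Moreover, the following holds for all $h$ outside a proper algebraic subset of $\mathbb R^S$. A traceless Hamiltonian $H'$, with arbitrary support, has the same twirled evolution as $H(h)$ on an open time interval if and only if $H'=H(\sigma h)$ for some $\sigma\in\mathcal G$.*

*Proof.* Propositions 1, 3 and 4 give the first claim. For each $\sigma\notin\mathcal G$, some Taylor coefficient in $t$ of some $p_\alpha(\sigma h,t)-p_\alpha(h,t)$ is a nonzero polynomial in $h$. Exclude the zeros of these finitely many polynomials. By analyticity, agreement on an interval implies agreement for all $t$. Equation (1) then forces $H'=H(\sigma h)$ for some $\sigma$, and $\sigma\in\mathcal G$ by the choice of $h$. ∎

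**Corollary 1.** *Let $h$ be generic, and let $P$ range over the Pauli operators.*

1. *If all terms are real and A1 and A2 hold, the twirled evolution determines $H$ exactly up to $\pm PHP$.*
2. *If $S$ contains all single-qubit Paulis and its interaction hypergraph is connected, it determines $H$ exactly up to $\pm PHP$ and $\pm PH^TP$.*

Part 1 covers the transverse-field Ising model, after a Hadamard rotation, and the XYZ model in a $Z$ field. The graph can be any connected graph, and the coefficients vary independently.

**Theorem 2.** *Fix a known connected triangle-free graph that is not a star. Let $H$ consist of all single-qubit terms and all nine couplings on each edge. Suppose $\beta\le|h_a|\le1$ for all terms and $|\gamma_{ij}|\ge\beta$ for all edges. With probability at least $1-\delta$, Algorithm 1 returns a Hamiltonian that is coefficientwise $\epsilon$-close to one of $\pm PHP$, $\pm PH^TP$. It uses $\operatorname{poly}(n,1/\beta,1/\epsilon,\log(1/\delta))$ classical time and nonadaptive fidelity estimates. The estimates are taken at two evolution times and to inverse-polynomial accuracy.*

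Both results are proved in Appendix E.

**Remark.** These fidelity estimates are what the SPAM-robust first stage of [1] supplies. For independent uniform coefficients in $[-1,1]$, the hypothesis holds with $1/\beta=\operatorname{poly}(n/\delta)$, except with probability $\delta$. To see this, note that $\gamma_{ij}$ is multilinear, and apply the bound $\Pr(|Ax+B|<\xi|A|)\le\xi$ to the four variables of one monomial in turn.

## 5 Examples

**Enclaves are needed.** Take
$$S=\{Z_1,\ X_1,\ Y_1Z_2,\ Y_1X_2,\ Y_1Y_2,\ Z_2,\ Z_3,\ Z_2Z_3,\ X_3\},$$
which satisfies A1–A3. The first three terms form an enclave, and transposing it changes only the sign of $Y_1Z_2$. The first eight terms multiply to a multiple of the identity, and exactly two of them are imaginary. The product of their coefficients is therefore fixed by every map $H\mapsto\pm PHP$, $\pm PH^TP$. The enclave transposition reverses it.

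**Genericity is needed.** Let $N_i=(X_i+Y_i+Z_i)/\sqrt3$ and $H=\sum_i\omega_iN_i+\sum_{ij}\omega_{ij}N_iN_j$ on a connected graph, with nonzero coefficients. The evolution is a linear combination of products of distinct $N_i$. Replacing $Y_i$ by $-Y_i$ on any set of qubits therefore leaves every $p_\alpha$ unchanged. This gives at least $2^{n-1}$ classes modulo $\mathcal G$, distinguished by the products $\chi_i\chi_j$.

**Short times do not suffice for high weight.** Add the term $Y^{\otimes n}$ to the two-body chain of Theorem 2. The two-body terms fix the whole gauge, so Corollary 1 determines the sign of the new term relative to them. However, a monomial of $p_\alpha$ that is odd in the new coefficient has degree greater than $n/2$. Let $\Lambda=\sum_a|h_a|$. Expanding $u_\alpha\bar u_\alpha$ in words shows that changing this sign moves $(p_\alpha)_\alpha$ by at most $2\sum_{j>n/2}(2\Lambda t)^j/j!$ in $\ell_1$ norm. For $\Lambda t\le1$, detecting it takes $2^{\Omega(n\log n)}$ uses of the twirled channel.

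## 6 Conclusion

For the Hamiltonians considered here, twirling erases only an explicit finite gauge group, and a separate sign experiment is needed only to fix that gauge. For the two-body models of Theorem 2, everything else can be learned efficiently from benchmarking data.

The classification leaves two cases open. We do not know whether A3 can be removed; it is used only in Proposition 3. We also do not treat supports that violate A1, which include typical random supports in the model of [1]. Finally, we have not optimized the polynomial in Theorem 2.

## A Preliminaries

### A.1 Perturbation Series

Assume A1, and write $\omega_i$ for the coefficient of the field $Z_i$. The diagonal energies $E^0(y)=\sum_{d\in D}h_d(-1)^{z_d\cdot y}$ are distinct linear forms, even when only the fields are kept. Hence $H$ has eigenvalues $E_m=E^0(m)+\cdots$ and spectral projectors $\rho_m$, indexed by $m\in\mathbb F_2^n$.

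These are formal power series in $h_T$ whose coefficients are rational in $h_D$. The denominators remain nonzero when any non-field coefficients are set to zero, so such specializations are well defined. Complex conjugation treats all variables as real.

With $r_m(\alpha)=\operatorname{Tr}(P_\alpha\rho_m)$, we have
$$2^nu_\alpha=\sum_m r_m(\alpha)e^{-itE_m}.$$
Exponentials with distinct exponents are linearly independent, and the field part of $E_m$ identifies $m$. So if a pattern $\tau$ equals $1$ on the fields and preserves $\alpha$, then
$$r_m(\alpha)(\tau h)=\pm r_m(\alpha)(h),\qquad E_m(\tau h)=E_m(h)\ \text{ whenever } r_m(\alpha)\ne0, \tag{2}$$
with a sign independent of $m$. For $\alpha=0$ this covers all $m$, and setting $h_T=0$ gives $\tau=1$ on $D$.

Normalize the eigenvector $\psi_m$ by $\psi_m(m)=1$. A monomial in $h_T$ can occur in $\psi_m(y)$ only if its flips sum to $y+m$. It can occur in $E_m$ only if they sum to zero.

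Let $F\subseteq T$ have $k$ linearly independent flips, and put $\ell_m(x)=E^0(m)-E^0(m+x)$. Iterating the eigenvalue equation shows that the coefficient of $h^F$ in $\psi_m(m+x_F)$ is
$$J_m(F)=\sum_{(a_1,\dots,a_k)}\frac{\langle m+x_F|P_{a_k}\cdots P_{a_1}|m\rangle}{\prod_{j=1}^k\ell_m(x_{a_1}+\dots+x_{a_j})}, \tag{3}$$
where the sum runs over all orderings of $F$. We set $J_m(\emptyset)=1$.

**Lemma 1.** *$J_m(F)\ne0$. It is real if $\kappa(F)$ is even, and imaginary otherwise.*

*Proof.* The second claim is immediate from (3). For the first, keep only the fields in $D$. Then $\ell_m(x)/2$ is a linear form in $\omega$ whose integer coefficient vector is congruent to $x$ modulo $2$.

Fix an ordering, and let $y_j=x_{a_1}+\dots+x_{a_j}$. The forms $\ell_m(y_j)$ are linearly independent. Suppose $\ell_m(x)$ lies in the span of the first $j$ of them. Reducing a primitive integer relation modulo $2$ gives $x\in\operatorname{span}(y_1,\dots,y_j)$.

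Choose coordinates on $\omega$ that include the forms $\ell_m(y_j)$. Set $\ell_m(y_j)=\varepsilon^{k+1-j}$, and keep the other coordinates generic. For $F'\subseteq F$ of size $i\geq1$, the form $\ell_m(x_{F'})$ vanishes to order at most $k+1-i$ in $\varepsilon$. Equality holds only for $F'=\{a_1,\dots,a_i\}$. The fixed ordering is therefore the unique most singular summand of (3). ∎

### A.2 Factorization

**Lemma 2.** *Let $*$ be an involutive automorphism of a unique factorization domain, and suppose $UU^*=VV^*\ne0$. Write $U=U_1U_2$ with $U_1=\gcd(U,V)$. Then $V$ is a unit times $U_1U_2^*$.*

*Proof.* Write $V=U_1V_2$. Then $U_2U_2^*=V_2V_2^*$, with $U_2$ and $V_2$ coprime. So $V_2\mid U_2^*$ and $U_2\mid V_2^*$. ∎

## B The Gauge Group

*Proof of Proposition 1.* Pauli conjugation multiplies each $u_\alpha$ by a sign, and $h\mapsto-h$ conjugates it. It remains to treat an enclave $M$.

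Expand $u_\alpha$ in words of Pauli operators. For a word with letter multiplicities $\mu$, reverse the order of its letters from $M$, keeping the set of their positions. By E1, this multiplies the word by $(-1)^{Q(\mu)}$, where
$$Q(\mu)=\sum_{\{a,b\}\subseteq M}\mu_a\mu_b\langle a,b\rangle \pmod 2.$$
The operation is an involution on the words with multiplicities $\mu$. So every monomial $h^\mu$ that occurs in $u_\alpha$ has $Q(\mu)=0$.

Take two such monomials, and let $\nu=\mu+\mu'\bmod2$. Then
$$v:=\sum_{a\in M}\nu_aa=\sum_{a\notin M}\nu_aa .$$
By E2, $v$ is diagonal, so it commutes with a diagonal term of $M$. By E1 and the second expression, it then commutes with all of $M$. Hence
$$Q(\nu)=Q(\mu)+Q(\mu')+\Big\langle v,\sum_{a\in M}\mu_aa\Big\rangle=0.$$

The matrix $R=\prod_{a\in M}P_a^{\nu_a}$ is diagonal, so $R^T=R$. On the other hand, $R^T=(-1)^{Q(\nu)+\sum_{a\in M}\nu_a\kappa(a)}R$. Thus $\sum_{a\in M}\nu_a\kappa(a)=0$, and transposing $M$ multiplies both monomials by the same sign. ∎

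## C The Direction of Time

After a Pauli conjugation, we may assume $\sigma=1$ on the fields. Define the pattern $\theta$ by $H(\theta h)=-X^{\otimes n}H(h)X^{\otimes n}$. It also equals $1$ on the fields, and $\sigma\theta$ preserves the same labels $\alpha$ as $-\sigma$.

### C.1 Proof of Proposition 2

Assume $u_\alpha\not\equiv0$, since otherwise there is nothing to prove. Use primes for quantities belonging to $H(\sigma h)$.

Let $L$ be the Galois extension of $\mathbb C(h)$ generated by all $E_m$ and $E_m'$. Let $\mathcal L\subset L$ be the additive group generated by all differences between these eigenvalues. The group ring $L[\mathcal L]$ is a Laurent polynomial ring, with involution $[\lambda]^*=[-\lambda]$. Put
$$U=\sum_mr_m(\alpha)[E_m-E_0],\qquad V=\sum_mr'_m(\alpha)[E'_m-E_0].$$
The homomorphism $[\lambda]\mapsto e^{-it\lambda}\in L[[t]]$ is injective, so invisibility gives $UU^*=VV^*$. Factor $U=U_1U_2$ as in Lemma 2.

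**Galois stability.** The Galois group permutes the pairs $(E_m,r_m(\alpha))$, and likewise the primed pairs. It therefore fixes $U$, $V$ and their gcd up to units. Two finite sets are consequently Galois-stable:

- the set $\{E_m:m\in\mathcal M\}$, where $\mathcal M=\{m:r_m(\alpha)\ne0\}$;
- the set $\Delta$ of differences between exponents of $U_1$.

Their elements are integral over $\mathbb C[h]$. So each is the root set of a monic polynomial over $\mathbb C[h]$. It follows that both sets *remain closed under algebraic conjugation after any non-field coefficients are set to zero*.

**Product structure.** Let $\deg_i\lambda$ be the coefficient of $\omega_i$ in $\lambda$ when only the fields are kept. This is an even integer on $\mathcal L$. The width of $U$ in $\deg_i$ (largest minus smallest degree) is at most $2$, and widths add under multiplication. So there is a partition $[n]=I_1\sqcup I_2$ such that the degrees of $U_j$ vary only in the coordinates $I_j$.

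Each homogeneous component of $U$ is a single monomial. It is also the product of one component of $U_1$ and one of $U_2$, so those components are monomials too. Hence $\mathcal M=\mathcal M_1\times\mathcal M_2$ with $\mathcal M_j\subseteq\mathbb F_2^{I_j}$. On $\mathcal M$, the energy $E_m$ is a function of $m|_{I_1}$ plus a function of $m|_{I_2}$.

In particular, $\Delta$ consists of the differences $E_m-E_{m'}$ with $m,m'\in\mathcal M$ agreeing on $I_2$. The field part of such a difference involves no $\omega_i$ with $i\in I_2$.

Fix $m\in\mathcal M$. For a set $x$ of qubits, write $w(x)=\sum_{i\in x}(-1)^{m_i}\omega_i$. We make four observations.

*(i) $\mathcal M$ is closed under adding any flip $x_a$.* Keep only the fields and $a$. Then $E_m$ and $E_{m+x_a}$ equal a common linear form plus or minus $\sqrt{w(x_a)^2+h_a^2}$. They are therefore conjugate.

*(ii) Every flip is supported in $I_1$ or in $I_2$.* Suppose $x_a=x_1+x_2$ with $\emptyset\ne x_j\subseteq I_j$, and write $w_j=w(x_j)$. By (i) and the product structure, $m+x_1\in\mathcal M$. Keeping only the fields and $a$, the element $E_m-E_{m+x_1}$ of $\Delta$ becomes
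$$\sqrt{(w_1+w_2)^2+h_a^2}-\sqrt{(w_2-w_1)^2+h_a^2}.$$
The two roots equal $w_1+w_2$ and $w_2-w_1$ at $h_a=0$. The radicands are coprime and squarefree, so changing the sign of the second root gives a conjugate. Its field part is $2w_2$, a contradiction.

*(iii) Terms $a,b\in T$ with $x_a\subseteq I_1$ and $x_b\subseteq I_2$ commute.* Suppose they anticommute, and put $w_1=w(x_a)$ and $w_2=w(x_b)$. Keep only the fields, $a$ and $b$. On the four states $m+\operatorname{span}(x_a,x_b)$, the Hamiltonian is a scalar plus
$$A=w_1\tilde Z_1+h_aP_a+h_bP_b+w_2\tilde Z_2 .$$
These four involutions anticommute exactly when they are consecutive. Squaring twice gives $(A^2-\Sigma)^2=4\Pi$, where
$$\Sigma=w_1^2+w_2^2+h_a^2+h_b^2,\qquad \Pi=w_1^2w_2^2+w_1^2h_b^2+w_2^2h_a^2 .$$
So $A$ has eigenvalues $\pm\epsilon_1\pm\epsilon_2$. Here $\epsilon_1^2$ and $\epsilon_2^2$ are the roots of $X^2-\Sigma X+\Pi$, and $\epsilon_j=w_j$ at $h_a=h_b=0$. The discriminant is not a square, because it becomes $w_1^4+4$ at $w_2=0$, $h_a=h_b=1$. Thus $2\epsilon_1=E_m-E_{m+x_a}$ is conjugate to $2\epsilon_2$ or $-2\epsilon_2$. This is again a contradiction.

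*(iv) No diagonal term anticommutes with both such an $a$ and such a $b$.* Additivity gives $E_m-E_{m+x_a}-E_{m+x_b}+E_{m+x_a+x_b}=0$. At $h_T=0$, each such term $d$ would contribute $\pm4h_d$ to this expression.

**Conclusion.** Put each $a\in T$ on the side $I_j$ that contains its flip. Put each diagonal term on the side of its neighbors in $\Gamma$. By (ii)–(iv) this is well defined, and no edge of $\Gamma$ crosses between the sides. If neither $U_1$ nor $U_2$ were a unit, both sides would contain a field, contradicting A2.

So $V$ is a unit times $U$ or $U^*$. This means $u'_\alpha(t)=c\,e^{-it\lambda}u_\alpha(\pm t)$, and $UU^*=VV^*$ gives $c^2=1$.

By (i), $\mathcal M$ is a union of cosets of $W_T$. The eigenvalues indexed by a coset sum to the trace of $H$ on that coset. This trace is zero, because by A2 every diagonal term anticommutes with some term. Hence the exponents of $u_\alpha$ have mean zero, and so do those of $u'_\alpha$. Therefore $\lambda=0$. Since $u_\alpha(h,-t)=u_\alpha(-h,t)$, the claim follows. ∎

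### C.2 Proof of Proposition 3

**Case (c).** By Proposition 1, the pattern $-1$ preserves every $\alpha$. Proposition 2 then gives the claim.

**Case (b).** Replacing $\sigma$ by $\sigma\theta$ if necessary, assume $\sigma$ preserves $\alpha=0$. By (2), it fixes every $E_m$. Suppose $\sigma\theta$ preserves some $\alpha$ with $u_\alpha\not\equiv0$. Then (2) gives $E_m(\theta h)=E_m(h)$ for some $m$.

Conjugation by $X^y$ is a sign change that commutes with $\theta$ and sends $E_m$ to $E_{m+y}$. So the identity holds for every $m$. Then $H$ and $-H$ are isospectral, contradicting (b). By Proposition 2, $\sigma$ preserves every $\alpha$.

**Case (a).** If $D$ contains an even-weight term, then (b) holds. Otherwise $\theta=1$ on $D$, and (2) with $\alpha=0$ gives $\sigma=1$ on $D$.

Call $C\subseteq T$ a *cycle* if $x_C=0$, and call a minimal nonempty cycle a *circuit*. A pattern $\tau$ defines a character $\tau^C=\prod_{a\in C}\tau_a$ on the group of cycles. It suffices to show that $\sigma$ or $\sigma\theta$ gives the trivial character. That pattern then has the form $(-1)^{v\cdot x_a}$, which is conjugation by $Z^v$.

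Let $C$ be a circuit, and let $a\in C$. Since $H$ is real, $\rho_0(y,y)=\psi_0(y)^2/\|\psi_0\|^2$. The only subsets of $C$ with flip sum $x_a$ are $\{a\}$ and $C\setminus\{a\}$. So the coefficient of $h^C$ in $\rho_0(x_a,x_a)$ is $2J_0(\{a\})J_0(C\setminus\{a\})$, which is nonzero by Lemma 1.

By Fourier inversion, $h^C$ occurs in
$$r_0(Z^v)=\sum_y(-1)^{v\cdot y}\rho_0(y,y)$$
for some $v$. Its coefficient involves only $y\in W_C$, so it depends only on the restriction of $v$ to $W_C$. The series $r_0(Z^v)$ has constant term $1$. By (2), whichever of $\sigma$ and $\sigma\theta$ preserves $Z^v$ takes the value $1$ on $C$.

If $C$ and $C'$ are circuits with $W_C\cap W_{C'}=0$, a single $v$ serves for both. We conclude:

$(*)$ If $C$ and $C'$ are circuits with $C=C'$ or $W_C\cap W_{C'}=0$, we cannot have $\sigma^C=(\sigma\theta)^{C'}=-1$.

Suppose both characters are nontrivial. Choose a minimal $T'\subseteq T$ on whose cycles both remain nontrivial. For each $a\in T'$, one of the characters is trivial on the cycles of $T'$ that avoid $a$. On the cycles of $T'$, that character must equal $C\mapsto(-1)^{[a\in C]}$.

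If the two characters coincide there, then $T'$ is a single circuit, which violates $(*)$. Otherwise, split $T'=C\sqcup C'$ according to which character each $a$ represents. The cycles of $T'$ are then exactly $\emptyset$, $C$, $C'$ and $T'$. So $C$ and $C'$ are circuits with independent spans, which again violates $(*)$. ∎

## D The Transposed Terms

We prove Proposition 4. Choose $B\subseteq T$ whose flips form a basis of $W_T$. For $a\in T$, define $c_a\subseteq B$ by $x_{c_a}=x_a$. Using (2) and Pauli conjugations, we may assume $\sigma=1$ on $D\cup B$.

### D.1 Factoring an Overlap

Let $g$ be an independent coefficient vector supported on $D\cup B$, and set $m'=x_B$. By (2),
$$\operatorname{Tr}\big(\rho_{m'}(g)\rho_0(h)\big)=2^{-n}\sum_\alpha r_{m'}(\alpha)(g)\,r_0(\alpha)(h)$$
is invariant under $(g,h)\mapsto(\sigma g,\sigma h)=(g,\sigma h)$.

Give $g_a$ and $h_a$ degree $|c_a|$ for $a\in T$. In every monomial of $\langle\psi_{m'}(g),\psi_0(h)\rangle$, the sets $c_a$ sum to $B$ modulo $2$. The lowest degree occurs when they partition $B$.

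Call $F\subseteq T$ *packed* if its sets $c_a$ are pairwise disjoint, and let $c_F$ be their union. Write $J$ for $J_0$ in the variables $h_D$, and $J'$ for $J_{m'}$ in the variables $g_D$. Up to a nonzero factor, the lowest part of the overlap is
$$K=\sum_{F\text{ packed}}k_F\,g^{B\setminus c_F}h^F,\qquad k_F=\frac{\overline{J'(B\setminus c_F)}}{\overline{J'(B)}}\,J(F).$$
Every $k_F$ is nonzero by Lemma 1, and $k_\emptyset=1$.

The squared norms of the eigenvectors have constant term $1$. So $K\bar K=K^\sigma\overline{K^\sigma}$, where $K^\sigma$ is obtained by substituting $\sigma h$ for $h$. Apply Lemma 2 in $\mathbb C(g_D,h_D)[g_B,h_T]$ to obtain $K=K_1K_2$ with $K^\sigma\propto K_1\bar K_2$.

Now give $g_a$ and $h_a$ the multidegree $1_{c_a}\in\mathbb Z^B$. Then $K$ is homogeneous of multidegree $1_B$. Its factors are therefore homogeneous of multidegrees $1_{B_1}$ and $1_{B_2}$, for some partition $B=B_1\sqcup B_2$. Every $h_a$ occurs in $K$, so every $c_a$ lies in one $B_j$. This divides $T$ into two separating sets $T_1$ and $T_2$, which we call *colors*.

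Normalize the coefficient of $g^{B_j}$ in $K_j$ to $1$, so that $K^\sigma=K_1\bar K_2$. Comparing the coefficients $k_{\{a\}}$ gives $\sigma_a=1$ on $T_1$. On $T_2$, Lemma 1 gives
$$\sigma_a=\bar k_{\{a\}}/k_{\{a\}}=(-1)^{\kappa(a)+\kappa(c_a)}.$$
The function $\kappa(c_a\cap B_2)$ is linear in $x_a$, so a Pauli conjugation removes it. **Thus $\sigma$ is the transposition of the terms in $T_2$.**

The factorization also gives $k_F=k_{F\cap T_1}k_{F\cap T_2}$. Separating the variables $g_D$ from $h_D$ yields
$$\frac{J(F)}{J(F\cap T_1)\,J(F\cap T_2)}\in\mathbb C\setminus\{0\}\qquad\text{for every packed }F. \tag{4}$$

### D.2 Local Rules

Let $N(a)\subseteq D$ be the set of diagonal terms that anticommute with $a$. Then $\ell_a:=\ell_0(x_a)=2\sum_{d\in N(a)}h_d$. For terms of opposite colors, write $a\prec b$ if they anticommute and $N(a)\subsetneq N(b)$.

**Lemma 3.**

1. *For $a,b$ of opposite colors, either $a\prec b$, or $b\prec a$, or they commute and $N(a)\cap N(b)=\emptyset$.*
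2. *For each $b\in T$, the set $\{a:a\prec b\}$ is separating.*
3. *If $a\prec b$, and $a'\not\prec b$ has the color of $a$, then $\langle a',a\rangle=\langle a',b\rangle$.*

*Proof.* (1) The pair $\{a,b\}$ is packed. Let $s=(-1)^{\langle a,b\rangle}$. By (3) and (4), $\ell_b+s\ell_a$ is a constant multiple of
$$\ell_0(x_a+x_b)=2\sum_{d\in N(a)\triangle N(b)}h_d.$$
The sets $N(a)$ and $N(b)$ differ, because the flips do. For $s=1$ they must be disjoint, and for $s=-1$ they must be nested.

(2) The flips of the terms $a\prec b$ are supported within $x_b$. By (1), every other flip of that color is constant on the support of $x_b$. So a vector in both spans is $0$ or $x_b$. The second case is impossible, since $b$ has the opposite color. As the colors are separating, the claim follows.

(3) By (2), $c_a\cap c_{a'}=\emptyset$, so $\{a,a',b\}$ is packed. Put $A=\ell_a$, $A'=\ell_{a'}$, $C=\ell_b$ and $s=(-1)^{\langle a',b\rangle}$. By (1),
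$$\ell_0(x_a+x_b)=C-A,\qquad \ell_0(x_{a'}+x_b)=A'+sC,\qquad \ell_0(x_a+x_{a'})=A'+sA.$$
Suppose $(-1)^{\langle a',a\rangle}=-s$. Let $j$ denote $J$ divided by the phase of the matrix element in the reference order $P_bP_{a'}P_a$. Then (3) gives
$$j(a,a')=\frac{A'-sA}{AA'(A'+sA)},\qquad j(a,b)=\frac1{AC},\qquad j(a',b)=\frac s{A'C}.$$
Sorting the orderings by their last letter,
$$\ell_0(x_a+x_{a'}+x_b)\,j(a,a',b)=j(a,a')+s\,j(a,b)+s\,j(a',b).$$
Divide by $j(a,a')j(b)=j(a,a')/C$. By (4), the left side becomes a linear form. The right side becomes
$$C+s\,\frac{(A'+sA)^2}{A'-sA}.$$
This is not a polynomial, because $A$ and $A'$ are not proportional. ∎

### D.3 Decomposition into Enclaves

We show by induction on $|M|$ that, for every enclave $M$ that is connected in $\Gamma$ and meets $T$, transposing $T_2\cap M$ belongs to $\mathcal G_0$. Taking $M=S$ then proves Proposition 4. Note that E1 gives $N(a)\subseteq M$ for every $a\in M\cap T$.

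Call $b\in M\cap T$ *top* if there is no $a\in M$ with $b\prec a$. Call the other terms of $M\cap T$ *low*. Following a chain upward shows that every low term $e$ has $N(e)\subsetneq N(b)$ for some top term $b$.

Fix a top term $b$. Every low term $e$ is of one of two kinds:

- *inside* $b$: $N(e)\subsetneq N(b)$, and $e$ anticommutes with $b$;
- *apart from* $b$: $N(e)\cap N(b)=\emptyset$, and $e$ commutes with $b$.

For $e$ of the opposite color, this is Lemma 3(1). For $e$ of the same color, choose $a\in M$ with $e\prec a$. Since $b\not\prec a$, Lemma 3(3) gives $\langle b,e\rangle=\langle b,a\rangle$. So $e$ inherits its kind from $a$.

An inside term $e$ commutes with an apart term $e'$. There are three cases:

- If their colors differ, use Lemma 3(1).
- If both have the color opposite to $b$, use Lemma 3(3) with $e\prec b$.
- If both have the color of $b$, choose $a\in M$ with $e\prec a$. Then $N(a)\subsetneq N(b)$, so $a$ commutes with $e'$ by Lemma 3(1). Now use Lemma 3(3) with $e\prec a$.

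We draw two consequences.

*All top terms have the same color.* For each color, collect its top terms, the low terms inside them, and their sets $N(\cdot)$. These two collections cover $M$. Top terms of opposite colors commute and have disjoint sets $N(\cdot)$. By the preceding paragraphs, the collections are disjoint and no edge joins them. Since $M$ is connected, one of them is empty.

*The remaining components are enclaves.* Delete the top terms from $M$, and let $M'$ be a connected component of the rest that contains a low term $e$. It contains the diagonal terms $N(e)$.

To check E1, note that commutation with a top term is constant along the edges of $M'$. Other components commute with $M'$, and terms outside $M$ treat all of $M$ alike.

To check E2, recall that a set is separating exactly when no circuit meets both it and its complement. Separating sets are therefore closed under unions and intersections. By Lemma 3(2), the low terms form a separating set. Low terms in different components have disjoint flips, because each component contains the fields that it flips. So $M'\cap T$ is separating.

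Transposing all top terms is the product of the transpositions of $M$ and of all the components $M'$, so it lies in $\mathcal G_0$. Transposing each $T_2\cap M'$ lies in $\mathcal G_0$ by induction. Since the top terms share one color, transposing $T_2\cap M$ is a product of these operations. ∎

## E Applications

*Proof of Corollary 1.* For real terms, every transposition is trivial, which gives part 1.

In part 2, A1 and A2 are immediate. If some term has even weight, then A3(b) holds. Otherwise $Y^{\otimes n}H^TY^{\otimes n}=-H$, so A3(c) holds. It remains to exclude an enclave $M\ne S$ that contains a nondiagonal term.

Let $I=\{i:Z_i\in M\}$. By E1, all flips of $M$ are supported in $I$. By A2, some term outside $M$ anticommutes with all of $M$, so it flips every qubit of $I$. Each $X_j$ with $j\notin I$ lies outside $M$. Hence $1_I\in W_{T\setminus M}$.

If $|I|=1$, then $1_I$ is itself a flip of $M$. If $|I|\ge2$, then E1 forces $X_i\in M$ for every $i\in I$. In both cases $1_I\in W_{M\cap T}$, contradicting E2. ∎

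*Proof of Theorem 2.* We first assume exact data.

**Step 2.** Let $i,j,k$ be a path, and let $\alpha$ have the letters $\mu,\nu,\xi$ on these three sites. There is no edge $ik$, and anticommuting pairs cancel in $H^2$. So (1) gives
$$p_\alpha^{(4)}=\big(h_{ij}^{\mu\nu}h_k^\xi+h_i^\mu h_{jk}^{\nu\xi}\big)^2 .$$
The cross term has sign $\eta_{ij}^{\mu\nu}\eta_{jk}^{\nu\xi}$ and magnitude at least $2\beta^4$.

Since the graph is not a star, some edge has a further neighbor at each end. These relations link all nine signs on that edge. By connectivity, they then link all the signs $\eta$.

Replacing $H$ by $-H$ reverses every $\eta$, so we may assume $H$ and $\tilde H$ have the same signs $\eta$. Then $H$ is obtained from $\tilde H$ by multiplying each letter $\mu$ on qubit $i$ by $\operatorname{sgn}h_i^\mu$.

**Step 3.** Every monomial of $p^{(4)}_{Z_iZ_j}$ comes from four terms whose product is a multiple of the identity. On each qubit, the numbers of letters $X$, $Y$ and $Z$ are all even or all odd. Passing from $\tilde H$ to $H$ multiplies the monomial by $\prod_k\chi_k$, taken over the odd qubits. Invariance under transposition makes the number of odd qubits even. There are at most eight letters, so this number is $0$ or $2$.

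Suppose the odd qubits are $k$ and $l$. Each is touched by exactly three of the four terms. Exactly two terms touch both, since a term touching neither could not cancel. The other two terms touch $k$ and $l$ respectively. They cannot share a third qubit, because the graph is triangle-free.

So the monomial lives on the edge $kl$. One of its terms, or the product of two of them, is proportional to $Z_iZ_j$, so $\{k,l\}=\{i,j\}$.

It remains to compute on two qubits. There,
$$(H^2)_{Z_iZ_j}=2\big(h_i^zh_j^z-h_{ij}^{xx}h_{ij}^{yy}+h_{ij}^{xy}h_{ij}^{yx}\big),$$
and the relevant part of $(H^3)_{Z_iZ_j}$ is
$$-2\big(h_{ij}^{xx}h_i^yh_j^y+h_{ij}^{yy}h_i^xh_j^x-h_{ij}^{xy}h_i^yh_j^x-h_{ij}^{yx}h_i^xh_j^y\big).$$
By (1), the monomials with two odd qubits sum to $\gamma_{ij}$. Hence
$$p^{(4)}_{Z_iZ_j}(H)-p^{(4)}_{Z_iZ_j}(\tilde H)=(\chi_i\chi_j-1)\,\gamma_{ij}(\tilde H).$$
This is either zero or at least $2\beta$ in magnitude, so Step 3 finds every $\chi_i\chi_j$.

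**Step 4.** Transposition reverses all $\chi_i$. Any letter signs with product $1$ on each qubit are realized by a Pauli conjugation. So the output is one of $\pm PHP$, $\pm PH^TP$.

**Precision.** We have $p_\alpha=\mathbb E_v(-1)^{\langle v,\alpha\rangle}f_v$ for uniform $v$, and $|f_v|\le1$. By Hoeffding's inequality, polynomially many sampled fidelities estimate all the required rates to any inverse-polynomial accuracy.

The coefficient of $t^k$ in $p_\alpha$ is at most $(2\Lambda)^k/k!$ in magnitude, where $\Lambda=\sum_a|h_a|=O(n^2)$. For $\Lambda t\le1$,
$$h_\alpha^2=\frac{p_\alpha(t)}{t^2}+O(\Lambda^4t^2),\qquad p_\alpha^{(4)}=\frac{p_\alpha(2t)-4p_\alpha(t)}{12t^4}+O(\Lambda^6t^2).$$
The tests in Steps 2 and 3 involve quartic polynomials with polynomially many bounded monomials, and their gaps are at least $2\beta^4$. Choose $t$, and then the estimation accuracy, inverse-polynomially small in $n$, $1/\beta$ and $1/\epsilon$. Then every test is correct and every magnitude is $\epsilon$-accurate. ∎
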